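# Pseudorandom Functions in Width Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that branching programs of width 3 compute pseudorandom functions, assuming that some pseudorandom generator has constant locality and polynomial stretch. Nothing is assumed about the wiring or the predicates of the generator. The width is optimal, since width-2 programs are learnable. It follows that width-3 programs cannot be even weakly learned with membership queries under the uniform distribution, where DNF is learnable in polynomial time. Thus width 3 is harder than DNF, a question raised by Ergün, Kumar and Rubinfeld. We then locate the source of the hardness. Width-3 programs with a bounded number of merging stages are learnable with queries, and under the same assumption any unbounded number of merging stages makes them hard. Finally, under a lattice assumption, we separate width 3 from DNF in the distribution-free model without queries.

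## 1 Introduction

Ergün, Kumar and Rubinfeld [14] asked how the width of a branching program governs the difficulty of learning it. They gave a polynomial-time algorithm for width 2, which works by finding the stages at which the two tracks merge. They also reduced DNF to width 3, and asked whether width 3 is provably harder than DNF.

An answer requires an assumption, since both classes are learnable if $P=NP$. It also requires a setting in which DNF has a good algorithm. The natural one is the uniform distribution with membership queries, where Jackson [17] learns DNF in polynomial time. Read-once programs of known variable order are learnable with queries [1], so we allow a program to read a variable many times, as in [6]. The width-2 algorithm covers such programs too.

In this paper, we construct *pseudorandom functions* of width 3. We assume a generator that stretches $n$ bits to $n^{1+\kappa}$ bits, for some $\kappa>0$, with each output depending on a constant number of inputs. For every $\epsilon>0$, we obtain width-3 programs on $N$ variables, of length $2^{\epsilon N}$, whose entire truth table looks random to circuits of size $2^{O(N)}$ (Theorem 8). Hence width 3 is not even weakly learnable in Jackson's setting (Theorem 11). Also, no natural proof gives an exponential lower bound for width 3.

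Merging stages, which are harmless in width 2, turn out to be decisive in width 3. With a constant number of them, programs are learnable with queries under every distribution. If their number tends to infinity, however slowly, they are not learnable with queries even under the uniform distribution (Theorem 12).

The main difficulty is that the wiring of the generator may be an arbitrary table, as long as its output. A short program cannot store this table. We show how to turn any local generator into one in which each seed position is determined by a small fraction of the bits of the output index, together with one short string shared by all the positions. Three tracks suffice to evaluate a generator of this form.

## 2 Related Work

Width-5 programs compute all of $NC^1$ [6]. They therefore inherit its hardness under the uniform distribution with queries [19], and its pseudorandom functions (see [13] for recent constructions). In the other direction, Bergadano, Bshouty, Tamon and Varricchio [9] learn width-3 *permutation* programs with queries, using multiplicity automata [8]. Our Theorem 2 is a direct extension of their result.

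The closest result on width 3 is due to Boneh, Ishai, Passelègue, Sahai and Wu [11]. They propose a width-3 function and conjecture that it is pseudorandom on *random* inputs. It is computed by a permutation program, so it is learnable with queries. Daniely and Vardi [12] use local generators to show that DNF is hard to learn in the distribution-free model, and Angluin and Kharitonov [2] show that queries do not help there, given signature schemes. These results pass to width 3 but cannot separate it from DNF. We know of no earlier construction of width-3 functions secure against chosen inputs.

Local generators with polynomial stretch go back to Goldreich's function [15]. See [3] for constructions and [18] for a prominent application. Applebaum and Raykov [4] build pseudorandom functions from Goldreich's function by assuming that it is secure on every sufficiently good expander, and then choosing a succinct expander. Oliveira, Santhanam and Tell [23] study what happens when the expander has very low complexity. Their results, and those of [10] for noisy parities, show that such assumptions need care. Our reduction needs only one secure generator, of arbitrary structure.

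We borrow several tools. Applying a generator to one part of a table's index at a time follows [16]. Covering a cube by random translates of a set is the argument of [22]. Enumerating a short shared string and checking it by functions of few variables is the form of computation in Valiant's depth reduction [26]. The link between three tracks and sums of parities modulo 3 is due to Barrington [5], and nested modular counting with few states is studied in [7]. The new ingredient is the iteration in Section 5.

## 3 Definitions

A *width-3 program* of length $l$ on variables $x_1,\dots,x_N$ is a sequence of $l$ *stages*. We name the three *tracks* by the elements of $\mathbb F_3$. A stage specifies a variable $x_i$ and two maps $\tau_0,\tau_1:\mathbb F_3\to\mathbb F_3$, and it moves track $\sigma$ to $\tau_{x_i}(\sigma)$. The program starts on track 0, and accepts if it ends in a designated set of tracks. A stage is *merging* if $\tau_0$ or $\tau_1$ is not a permutation.

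A learner is given $N$, $l$ and an accuracy $\epsilon$. With probability at least $2/3$ it must output a Boolean circuit whose error is at most $\epsilon$. It is *efficient* if its time is polynomial in $N$, $l$ and $1/\epsilon$. An efficient *weak* learner runs in time $\mathrm{poly}(N,l)$ and achieves error $1/2-1/\mathrm{poly}(N,l)$. "Queries" means membership queries.

A *$t$-junta* is a function that depends on at most $t$ variables. We write $[E]$ for the 0/1 indicator of a condition $E$. Logarithms are to base 2.

### 3.1 Ternary Sums

For $\alpha\in\{0,1\}^N$, let $\chi_\alpha(x)=(-1)^{\sum_i\alpha_ix_i}\in\mathbb F_3$. A *ternary sum of weight at most $s$* is a function
$$v(x)=\sum_{i=1}^{s}c_i\chi_{\alpha_i}(x),\qquad c_i\in\mathbb F_3 .$$

Weight bounds add under sums and multiply under products. They are preserved when parities are substituted for the variables. In $\mathbb F_3$ we have $[x_i=b]=-(1+(-1)^{b}(-1)^{x_i})$. Hence every $t$-junta with values in $\mathbb F_3$ is a combination of the characters on its own variables, and has weight at most $2^t$.

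### 3.2 Local Generators

**Assumption A.** *There are constants $\kappa>0$ and $d_0$, and functions $G_n:\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\kappa}\rceil}$, with the following properties. Each output bit depends on at most $d_0$ input bits. Polynomial-size circuits distinguish the output on a uniform seed from a uniform string with only negligible advantage.*

Composing the generator with itself a constant number of times gives any desired polynomial stretch, still with constant locality.

It is convenient to measure everything by the length of an index. A sequence $X_u$ of random strings of length $2^{O(u)}$ is *pseudorandom* if, for every constant $a$ and all large $u$, no circuit of size $2^{au}$ distinguishes $X_u$ from uniform with advantage $2^{-au}$. Changing $u$ by a constant factor does not change this notion. A substring of a pseudorandom string, taken at fixed positions, is pseudorandom. By a hybrid argument, so is the concatenation of $2^{O(u)}$ independent copies.

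## 4 Width-3 Programs and Ternary Sums

In this section, we relate width-3 programs to ternary sums in both directions. The results are unconditional.

### 4.1 Learning with Few Merging Stages

**Claim 1** *A width-3 program of length $l$ with $\mu$ merging stages computes a ternary sum of weight at most $(14l+7)^{2^{\mu+1}}$.*

**Proof:** Regard the current track as a function of $x$, and let $w\ge1$ bound its weight. Initially $w=1$.

Every permutation of $\mathbb F_3$ has the form $\sigma\mapsto\pm\sigma+c$. So a non-merging stage reading $x_i$ multiplies the track by $\pm1$ or $\pm(-1)^{x_i}$, and then adds a function of $x_i$. The new weight is at most $w+2$.

Every map on $\mathbb F_3$ is a polynomial of degree at most 2. So a merging stage produces $g_0(x_i)+g_1(x_i)\sigma+g_2(x_i)\sigma^2$, of weight at most $6w^2$. The same bound holds for the final test of acceptance.

Put $W_0=2l+1$ and $W_j=7W_{j-1}^2\ge 6W_{j-1}^2+2l$. The track has weight at most $W_j$ as long as at most $j$ merging stages have been passed. The output has weight at most $W_{\mu+1}$, and $7W_j=(7W_0)^{2^j}$. □

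Over a fixed finite field, a sum of $s$ products of univariate functions of $N$ bits is exactly learnable in time $\mathrm{poly}(N,s)$ from membership and equivalence queries [8]. Equivalence queries can be replaced by random examples [1]. Ternary sums have this form, so we have:

**Theorem 2** *For every constant $\mu$, width-3 programs with at most $\mu$ merging stages are efficiently learnable with queries under every distribution.*

### 4.2 The Use of a Merging Stage

A merging stage lets a program keep one bit on tracks 0 and 1 while it computes modulo 3. We first put Boolean functions in a suitable form.

**Claim 3** *Every function $g:\mathbb F_3^k\to\{0,1\}$ is the exclusive-or of at most $3^{k+1}$ functions of the form $v\mapsto[a\cdot v=b]$, with $a\in\mathbb F_3^k$ and $b\in\mathbb F_3$.*

**Proof:** The number of $a$ with $a\cdot(v-v')=1$ is zero if $v=v'$. Otherwise it is $3^{k-1}$, which is odd. Therefore
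$$[v=v']=[0\cdot v=0]\oplus\bigoplus_{a}[a\cdot v=a\cdot v'+1].$$
Take the exclusive-or over $v'\in g^{-1}(1)$ and cancel repeated terms. There are only $3^{k+1}$ pairs $(a,b)$. □

We say that a sequence of stages *adds* the Boolean function $f$ if, on every input $x$, it moves each track $\sigma\in\{0,1\}$ to $\sigma\oplus f(x)$. Such a sequence computes $f$ when track 1 accepts. Concatenating such sequences adds the exclusive-or of their functions.

**Lemma 4** *Let $f$ be a Boolean function of $k$ ternary sums, each of weight at most $s$, on $N$ variables. Then $f$ is added by a sequence of at most $48\cdot3^kk^2Ns^2$ stages, of which at most $3^{k+1}$ are merging.*

**Proof:** We can multiply the track by $\chi_\alpha(x)$ using one conditional negation for each variable of $\alpha$. Multiplying by $\chi_\alpha$, adding the constant $c$, and multiplying by $\chi_\alpha$ again moves $\sigma$ to $\sigma+c\chi_\alpha(x)$. Hence a ternary sum $h$ of weight $w$ can be added to the track modulo 3 by at most $(2N+1)w$ non-merging stages.

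Suppose $h$ takes only the values 0 and 1. Follow these stages by the merging map $0\mapsto0$, $1\mapsto1$, $2\mapsto0$. If $h(x)=0$, tracks 0 and 1 stay in place. If $h(x)=1$, they go to 1 and 2, and then to 1 and 0. So the sequence adds $h$ in the sense defined above.

Let $v$ be the vector of the $k$ given sums. The function $[a\cdot v=b]=1-(a\cdot v-b)^2$ has weight at most $1+(ks+1)^2\le5k^2s^2$. It is therefore added by at most $16k^2Ns^2$ stages, one of them merging. Now apply Claim 3. □

## 5 Pseudorandom Width-3 Programs

Throughout this section we make Assumption A. By Lemma 4, it is enough to build a pseudorandom truth table out of juntas on a small fraction of the variables.

The idea is as follows. To avoid storing the wiring of a generator of locality $d$, we let the input name $d$ seed positions directly. Few $d$-tuples are outputs of the generator, so we cover all tuples by translates of those that are, and give each translate its own seed. We call the index of the translate the *color* of the input.

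Each seed position now depends on the color and on a $1/d$ fraction of the input. The color is too long to enumerate: if the stretch is about $n^C$, it is shorter than the input only by a fraction $C/d$. So we apply the same step to the colors, and repeat. The colors shrink $C$ times as fast as the dependence on the input grows, and $C$ can be any constant.

### 5.1 The Basic Step

**Claim 5** *For every integer $C\ge2$ there is an integer $d>C$ with the following property. For all large $u$, there are a predicate $P_u:\{0,1\}^d\to\{0,1\}$ and a coloring*
$$c_u:(\{0,1\}^u)^d\to\{0,1\}^{(d-C)u}$$
*such that, for a uniformly random table*
$$T:\{0,1\}^{(d-C)u}\times\{1,\dots,d\}\times\{0,1\}^u\to\{0,1\},$$
*the string of all the bits*
$$P_u\big(T(c_u(y),1,y_1),\dots,T(c_u(y),d,y_d)\big),\qquad y=(y_1,\dots,y_d)\in(\{0,1\}^u)^d,$$
*is pseudorandom.*

**Proof:** Let $n=2^u$, and identify seed positions with $\{0,1\}^u$. Take a generator with $n^{C+1}$ outputs and constant locality. By adding unused arguments, we may assume that each output is a predicate of an ordered tuple of exactly $d>C$ distinct positions.

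Assign each position to one of $d$ parts, independently at random. Keep the outputs whose $j$-th position lies in part $j$ for every $j$. Some assignment keeps at least a $d^{-d}$ fraction of the outputs. Among these, keep those with the most frequent predicate, and call it $P_u$. For large $u$ their tuples are distinct, since two identical outputs would give a distinguisher. We obtain a set $E\subseteq(\{0,1\}^u)^d$ with
$$|E|\ge\gamma n^{C+1},\qquad \gamma=d^{-d}2^{-2^d}.$$

Different coordinates of the tuples use disjoint parts of the seed. Hence, for independent uniform tables $z_1,\dots,z_d:\{0,1\}^u\to\{0,1\}$, the string
$$\big(P_u(z_1(e_1),\dots,z_d(e_d))\big)_{e\in E}\tag{1}$$
is pseudorandom.

For each $c\in\{0,1\}^{(d-C)u}$, choose an independent uniform shift $a_c=(a_{c,1},\dots,a_{c,d})\in(\{0,1\}^u)^d$. A given $y$ lies in none of the sets $E\oplus a_c$ with probability at most
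$$(1-|E|/n^d)^{n^{d-C}}\le e^{-\gamma n}<n^{-d}.$$
So we can fix shifts for which these sets cover every $y$. Let $c_u(y)$ be the first $c$ with $y\oplus a_c\in E$.

For a color $c$, define $z_j(b)=T(c,j,b\oplus a_{c,j})$. These tables are uniform, and independent over all $j$ and $c$. If $y$ has color $c$ and $e=y\oplus a_c$, then $T(c,j,y_j)=z_j(e_j)$. Distinct $y$ of this color give distinct $e\in E$. Thus the bits of each color form a substring of an independent copy of (1). There are $2^{O(u)}$ colors, and the claim follows. □

### 5.2 The Construction

Fix a constant $0<\delta\le1/4$. Let $C=\lceil(2/\delta)\ln(1/\delta)\rceil$, and take $d$ from Claim 5. Put
$$r=\lfloor\delta d\rfloor,\qquad K=\lceil1/\delta\rceil .$$
Since $\delta d>1$, we have $r\ge\delta d/2$. Therefore
$$r/d\le\delta,\qquad (1-C/d)^r\le e^{-C\delta/2}\le\delta.\tag{2}$$
All these numbers are constants, and only $u$ grows.

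Take a forest of $K$ complete $d$-ary trees of height $r$. A node of height $h$ will hold a string of length $u_h=(d-C)^hu$. An input $x$ has
$$N=Kd^ru$$
bits, and assigns a *value* of $u$ bits to each leaf. The value of a node of height $h\ge1$ is the color, under $c_{u_{h-1}}$, of the tuple of values of its children.

List the internal nodes as $\nu_1,\dots,\nu_M$ in order of nondecreasing height. The *front* of order 0 is the set of leaves. The front of order $i$ is obtained from the front of order $i-1$ by replacing the children of $\nu_i$ with $\nu_i$. An *address of order $i$* has two components:

- a string of the appropriate length for each node in the front of order $i$;
- a *record* $((j_1,b_1),\dots,(j_i,b_i))$, where $1\le j_m\le d$ and $b_m$ is a string of the length held by a child of $\nu_m$.

We impose no consistency conditions on these strings. Let $\Omega_i$ be the set of all addresses of order $i$. Then $\Omega_0=\{0,1\}^N$, and every $\Omega_i$ has size $2^{O(u)}$.

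Suppose $\nu_i$ has height $h$. For $1\le j\le d$, define $\phi_{i,j}:\Omega_{i-1}\to\Omega_i$ as follows. Remove the strings $y_1,\dots,y_d$ held by the children of $\nu_i$, give $\nu_i$ the string $c_{u_{h-1}}(y)$, and append $(j,y_j)$ to the record.

The key is a uniformly random table $T_M:\Omega_M\to\{0,1\}$. For $i=M,\dots,1$, with $h$ the height of $\nu_i$, define
$$T_{i-1}(\omega)=P_{u_{h-1}}\big(T_i(\phi_{i,1}(\omega)),\dots,T_i(\phi_{i,d}(\omega))\big).\tag{3}$$
Our function is $F=T_0$.

### 5.3 Correctness of the Construction

**Claim 6** *The truth table of $F$ is pseudorandom.*

**Proof:** We first show that if $T_i$ is uniform, then the table $T_{i-1}$ given by (3) is pseudorandom. Let $h$ be the height of $\nu_i$. Let $R$ be the set of possibilities for the part of an address that the maps $\phi_{i,j}$ leave unchanged. Then
$$\Omega_{i-1}=(\{0,1\}^{u_{h-1}})^d\times R,\qquad \Omega_i=\big(\{0,1\}^{u_h}\times\{1,\dots,d\}\times\{0,1\}^{u_{h-1}}\big)\times R .$$
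For each element of $R$, equation (3) is exactly the construction of Claim 5 with parameter $u_{h-1}=\Theta(u)$. Different elements of $R$ use disjoint parts of $T_i$. Hence $T_{i-1}$ consists of $2^{O(u)}$ independent copies of a pseudorandom string.

Now let $H_i$ be the distribution of $T_0$ when $T_i$ is uniform and $T_{i-1},\dots,T_0$ are given by (3). Then $H_0$ is uniform and $H_M$ is the distribution of $F$. The map from $T_{i-1}$ to $T_0$ has a circuit of size $2^{O(u)}$. So a distinguisher between $H_{i-1}$ and $H_i$ would contradict the previous paragraph. Since $M$ is constant, the claim follows. □

A *cell* is a set of inputs obtained by fixing the values of all $K$ roots. The cells partition $\{0,1\}^N$ and do not depend on the key. For a cell $A$, let $F_A(x)=F(x)\cdot[x\in A]$.

**Claim 7** *There are at most $2^{\delta N}$ cells. For every key and every cell $A$, the function $F_A$ is a Boolean function of $k=K+d^M$ Boolean juntas, each on at most $\delta N$ variables.*

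**Proof:** By (2), the values of the roots have total length
$$K(d-C)^ru=(1-C/d)^rN\le\delta N .$$
This bounds the number of cells. Membership in $A$ is a conjunction of $K$ conditions, one for each tree. Each depends on $N/K\le\delta N$ variables.

Unfolding (3), we see that $F(x)$ is a fixed Boolean function of the $d^M$ bits
$$T_M\big(\phi_{M,j_M}\circ\dots\circ\phi_{1,j_1}(x)\big),\qquad (j_1,\dots,j_M)\in\{1,\dots,d\}^M.\tag{4}$$
Fix $(j_1,\dots,j_M)$, and call the $j_i$-th child of $\nu_i$ *chosen*. By induction on $i$, after the first $i$ maps have been applied to $x$, each node of the front holds its value on $x$. So the address in (4) consists of the values of the roots, the indices $j_i$, and the values of the chosen nodes.

On $A$, the values of the roots are constants. The value of a chosen node depends only on the leaves of its own subtree. Hence, on $A$, the bit (4) agrees with a function of the leaves that lie in the subtree of some chosen node.

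A leaf lies in no such subtree exactly when the path to it from the root avoids the chosen child at each of its $r$ steps. Each tree has $(d-1)^r$ such leaves. The number of variables at the remaining leaves is
$$\big(1-(1-1/d)^r\big)N\le(r/d)N\le\delta N .$$
Thus $F_A$ is determined by $K$ juntas that test membership in $A$ and $d^M$ juntas that agree with the bits (4) on $A$. □

### 5.4 Required Program Length

By Claim 7 and Lemma 4, each $F_A$ is added by a sequence with
$$\text{at most }48\cdot3^kk^2N2^{2\delta N}\le2^{3\delta N}\text{ stages, of which at most }3^{k+1}\text{ are merging.}\tag{5}$$
The inequality holds for large $N$, because $k$ is constant. Since $F=\bigoplus_AF_A$, concatenation gives a width-3 program for $F$ of length at most $2^{4\delta N}$.

**Theorem 8** *Under Assumption A, for every $\epsilon>0$ and all large $N$, there is a distribution on width-3 programs with $N$ variables and length at most $2^{\epsilon N}$ whose truth table is pseudorandom. That is, for every constant $a$ and all large $N$, no circuit of size $2^{aN}$ distinguishes it from a uniform truth table with advantage $2^{-aN}$.*

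**Proof:** Take $\delta=\min(\epsilon,1)/5$. Construct $F$ on $N'$ variables, where $N'$ is the least multiple of $Kd^r$ that is at least $N$. Fix the extra $N'-N=O(1)$ variables to 0. The resulting truth table is a substring of that of $F$, so Claim 6 applies. The length is at most $2^{4\delta N'}\le2^{\epsilon N}$. □

In particular, under Assumption A no natural property, in the sense of Razborov and Rudich [24], proves a lower bound of $2^{\Omega(N)}$ on the length of width-3 programs. We also obtain pseudorandom functions in the usual form.

**Corollary 9** *Under Assumption A, there is a (non-uniform) family of keyed functions on $\{0,1\}^\lambda$, with keys of polynomial length, each computed by a width-3 program of length at most $\lambda^3$. Polynomial-size circuits making adaptive queries distinguish it from a random function with only negligible advantage.*

**Proof:** For an integer $i\ge1$, take $\delta=1/(4i)$, and let $N$ be the least multiple of $Kd^r$ that is at least $i\log\lambda$. Consider $x\mapsto F(Hx)$, where $H$ is a secret uniform $N\times\lambda$ matrix over $\mathbb F_2$. There is a threshold $\lambda_i$ beyond which $N\le2i\log\lambda$ and the following hold.

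- The program has length at most $48\cdot3^kk^2\lambda\,2^{3\delta N}\le\lambda^3$. This uses the fact that substituting parities preserves weight.
- The table $T_M$ has at most $d^M2^{2\delta N}\le\lambda^2$ entries. Indeed, the strings in a record have total length $\sum_{h=1}^rKd^{r-h}u_{h-1}\le rN/d\le\delta N$.
- No circuit of size $\lambda^{10i}$ distinguishes the truth table of $F$ from uniform with advantage $\lambda^{-i}$.

Take the thresholds to be increasing, and for each $\lambda$ use the largest $i$ with $\lambda_i\le\lambda$. This $i$ tends to infinity.

Consider an oracle circuit of size $\lambda^a$. For large $\lambda$ and any fixed $H$, it can be simulated from the truth table of $F$ in size $\lambda^{10i}$. So replacing $F$ by a random function changes its acceptance probability by at most $\lambda^{-i}$. After this replacement, the answers to distinct queries are independent uniform bits until two queries collide under $H$. A collision has probability at most $\lambda^{2a}2^{-N}\le\lambda^{2a-i}$. Both bounds are negligible. □

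## 6 Hardness of Learning

In this section, we compare width 3 with DNF, and determine how many merging stages hardness requires.

### 6.1 Relation to DNF

We use the standard fact that a pseudorandom table cannot be efficiently compressed.

**Claim 10** *Let $F$ be as in Section 5.2, and let $t=2^{N/5}$. Let $A\subseteq\{0,1\}^N$ be a set of size at least $2^{3N/4}$ that does not depend on the key. Consider an algorithm that runs in time $t$ with queries to $F(x)\cdot[x\in A]$. The probability that its hypothesis agrees with $F$ on at least a $1/2+1/t$ fraction of $A$ is $o(1)$.*

**Proof:** Suppose first that $F$ is replaced by a uniform table. The algorithm has at most $2^{t+1}$ possible outputs. By Hoeffding's inequality, the probability that any of them has the stated agreement is at most $2^{t+1}\exp(-2|A|/t^2)=o(1)$.

Given a truth table, a randomized circuit of size $2^{O(N)}$ can run the algorithm for $t$ steps and count the agreements on $A$. Its coins can be fixed without reducing its advantage. By Claim 6, the probability is also $o(1)$ for $F$. □

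**Theorem 11** *Under Assumption A, width-3 programs have no efficient weak learner under the uniform distribution, even with queries.*

**Proof:** Suppose a learner has time at most $(Nl)^a$ and advantage at least $(Nl)^{-a}$, where $a\ge1$. Take $\delta=1/(25a)$, and run it on $F$, for which $l\le2^{4\delta N}$. Uniform examples can be produced by queries. For large $N$ we have $(Nl)^a\le2^{5a\delta N}=2^{N/5}$. This contradicts Claim 10 with $A=\{0,1\}^N$. □

In the same setting DNF is efficiently learnable [17], and so is width 2 [14]. Thus, under Assumption A, width 3 is strictly harder than DNF, and it is the least width that is hard.

### 6.2 The Number of Merging Stages

The program for $F$ uses many merging stages because it passes through all the cells. A single cell is already hard to learn.

**Theorem 12** *Make Assumption A, and let $\mu$ be a nondecreasing function from the positive integers to the nonnegative integers. Width-3 programs of length $l$ with at most $\mu(l)$ merging stages are efficiently learnable with queries under the uniform distribution if and only if $\mu$ is bounded.*

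**Proof:** If $\mu$ is bounded, apply Theorem 2.

Otherwise, suppose a learner runs in time $(Nl/\epsilon)^a$, where $a\ge1$. Take $\delta=1/(25a)$, and let $A$ be a largest cell. By Claim 7, $|A|\ge2^{(1-\delta)N}$.

By (5), after padding with identity stages, $F_A$ has a program of length $l=\lceil2^{3\delta N}\rceil$ with at most $3^{k+1}$ merging stages. This number is constant, so it is at most $\mu(l)$ for large $N$.

Run the learner on $F_A$ with $\epsilon=2^{-\delta N}/4$. Its time is at most $2^{5a\delta N}=2^{N/5}$. With probability at least $2/3$, its hypothesis errs on at most $\epsilon2^N\le|A|/4$ inputs, and so agrees with $F$ on at least three quarters of $A$. This contradicts Claim 10. □

### 6.3 Learning Without Queries

In the distribution-free model, DNF is itself believed to be hard [12], so we compare running times. Klivans and Servedio [20] learn $l$-term DNF on $N$ variables, to constant accuracy, in time
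$$2^{O(N^{1/3}\log N\log l)}.\tag{6}$$
We show that width 3 admits no such bound, under a lattice assumption. The argument applies Lemma 4 to Regev's decryption function [25]. Its use for hardness of learning follows [21], and a related division into blocks appears in [27].

**Assumption B.** *There are a constant $\beta>5/6$, a modulus $8\le q(n)\le\mathrm{poly}(n)$, and an error distribution on the integers of absolute value at most $q/8$, with the following property. No algorithm running in time $2^{O(n^\beta)}$ distinguishes, with advantage $1/2$, independent samples $(a,\langle a,z\rangle+e\bmod q)$ from uniform pairs. Here the secret $z$ and the vectors $a$ are uniform in $\mathbb Z_q^n$.*

This is a subexponential form of the learning with errors assumption.

**Theorem 13** *Under Assumption B, width-3 programs of length $l$ on $N$ variables cannot be learned from random examples, under all distributions and to accuracy $1/10$, in time (6).*

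**Proof:** Given a sample $(a,b)$, choose a uniform label $y\in\{0,1\}$. Let $x$ be the binary encoding of $(a,b')$, where $b'=b+y\lfloor q/2\rfloor\bmod q$. It has $N=O(n\log n)$ bits.

If the sample comes from the secret $z$, then $b'-\langle a,z\rangle\equiv e+y\lfloor q/2\rfloor\pmod q$, and this residue determines $y$. The residue is a fixed weighted sum of the bits of $x$ modulo $q$. Divide the bits into $O(\sqrt N)$ blocks of size $O(\sqrt N)$, and write the partial sum of each block, modulo $q$, in binary. Then $y$ is a function of $O(\sqrt N\log N)$ juntas on $O(\sqrt N)$ variables. By Lemma 4, it has a width-3 program of length $l=2^{O(\sqrt N\log N)}$.

Run the supposed learner on these examples, stopping it at its time bound. This takes time $2^{O(N^{5/6}\log^2N)}=2^{o(n^\beta)}$. Accept if its hypothesis is correct on at least three quarters of $n$ fresh examples.

On samples from a secret, we accept with probability at least $2/3-o(1)$. On uniform samples, $y$ is independent of $x$, and we accept with probability $o(1)$. This contradicts Assumption B. □

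### 6.4 Open Questions

Corollary 9 gives only superpolynomial security. Do polynomial-length width-3 programs compute pseudorandom functions with subexponential security? That would rule out natural proofs of superpolynomial lower bounds for width 3, which Theorem 8 does not. Theorem 13 uses programs whose length is superpolynomial in the number of variables. Does the same separation hold at polynomial length? Finally, does Theorem 12 remain true when the accuracy is a constant?
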